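# Minimax Optimal Gaussian Process based Tracking Control of Euler-Lagrange Systems with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low feedback gains are valued because sensors are noisy. Yet the tracking guarantees for Gaussian Process based control of Euler-Lagrange systems assume an exactly measured state. Feedback gain has no cost in that model, so it cannot tell how accurately an unknown system can be controlled, or which gains should be used.

This article answers both questions for fully actuated systems with unknown inertia, gravity and friction whose position and velocity are measured in white noise of small intensity $R$. For every reference trajectory and every horizon $T\ge 1$, we determine up to constant factors the smallest worst-case integrated squared error that any causal controller can achieve. It is $RT+\Lambda_*$, where $\Lambda_*$ solves an explicit equation in the eigenvalues of the covariance function along the reference. The optimum is attained by a control law which uses the mean of an online Gaussian Process as feed-forward term and a feedback gain that is affine in its variance. For Matérn covariance functions, the worst-case error passes through three regimes with explicit exponents. A single controller attains all three without knowing the horizon or the future reference.

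## 1 Introduction

A tracking controller for an Euler-Lagrange (EL) system can reject an unknown force by feedback or cancel it with a model. Feedback acts at once but injects sensor noise. A model must first be learned, and the data come from the same sensors. Beckers, Kulić and Hirche [1] proposed to balance the two with Gaussian Process regression (GPR). In their computed torque law (CTC-GPR), the mean of a Gaussian Process (GP) supplies the feed-forward torque and the variance raises the gains where the model is uncertain. Their guarantee is a probabilistic ultimate bound for a fixed training set. Noise in the feedback loop appears only in their simulations, and the design of the gain functions is left open.

Later work has strengthened the upper bounds. Variance-dependent robust terms and physically consistent GPs are treated in [2, 3]. The error vanishes under event-triggered learning from noise-free data [4]. With noisy training outputs, it can be made arbitrarily small by episodic learning with slowly growing gains [5]. Asymptotic tracking by adaptation in a reproducing kernel Hilbert space (RKHS) is shown in [6] for noise-free systems with known input matrix, and regret bounds of order $\sqrt T$ under process noise are given in [7, 8]. All of these guarantees use the exact state. In the other direction, Raginsky [9] derives lower bounds for adaptive systems from metric entropy and applies them to the regulation of a fully observed linear system. To our knowledge, matching upper and lower bounds for the tracking of an unknown EL system with noisy sensors have not been available.

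**Contributions:** We prove three results for a loop in which learning and feedback share the same noisy measurements.

1. An online CTC-GPR has a mean-square error of at most a constant times the noise intensity times its average gain, plus an initial term (Theorem 1). It needs no acceleration measurement, no estimate of the inertia and no persistent excitation.
2. For every reference and every sufficiently rich class of systems, this law is optimal among all causal controllers, up to a constant and without logarithmic factors (Theorem 2).
3. For Matérn covariance functions, we compute the optimal worst-case error as a function of noise and time (Theorem 3).

The use of mean and variance is the idea of [1]. We also use the sliding variable of [10], regressors evaluated on the reference [11], a saturated position error [12], and the injection of the parameter derivative into the input, as in least-squares adaptive control [13]. The Lyapunov argument is a relative of the positive real condition [14] and of the log-determinant analysis of least squares [15]. The lower bound follows the entropy method of [9, 16].

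## 2 Preliminaries and Definitions

We write $|\cdot|$ for the Euclidean and the spectral norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\log_+=\max\{\log,0\}$. Consider the fully actuated system
$$H(q)\ddot q+C(q,\dot q)\dot q+F(q,\dot q)=u,\qquad q\in\mathbb R^n.\tag{1}$$
The Coriolis matrix is formed from the Christoffel symbols of $H$. It is therefore linear in $\dot q$, and $\dot H=C+C^\top$. The function $F$ collects gravity, friction and other forces. Both $H$ and $F$ are unknown.

**Assumption 1.** The reference $q_d$ is of class $C^3$ with $|q_d^{(i)}(t)|\le\bar q$ for $i=0,\dots,3$.

**Assumption 2.** The symmetric matrix $H$ is of class $C^2$ and satisfies $h_1I\le H\le h_2I$ with $0<h_1<1<h_2$. Its first and second partial derivatives are bounded by $L$. The function $F$ is locally Lipschitz, and
$$|F(q,\dot q)-F(q',\dot q')|\le L\big(\min\{1,|q-q'|\}+|\dot q-\dot q'|\big)$$
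for all $q,\dot q\in\mathbb R^n$ and all $|q'|,|\dot q'|\le\bar q$.

Manipulators with revolute joints and Lipschitz friction satisfy Assumption 2. Let $e=q-q_d$ and $x=(e,\dot e)$. After subtraction of the reference, the sensors deliver
$$dy_p=e\,dt+\sqrt R\,dw_p,\qquad dy_v=\dot e\,dt+\sqrt R\,dw_v,\tag{2}$$
where $(w_p,w_v)$ is a standard Wiener process in $\mathbb R^{2n}$. Feedback passes this noise to the input, so we describe the input by its integral $U$. Then (1) means
$$d\big(H(q)\dot q\big)+G(q,\dot q)\,dt=dU,\qquad G=F-C^\top\dot q.\tag{3}$$

**Definition 1.** A *controller* produces a continuous process $U$ with $U_0=0$ as a measurable causal function of $(y_p,y_v)$ and an independent random seed, such that (2), (3) have a nonanticipating solution. It may depend on the whole reference. Its cost is
$$J_T=\int_0^T|x(t)|^2dt .$$

No bound on gain, torque or memory is imposed.

### 2.1 Gaussian Process Regression

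Let $\Omega$ be the set of $p=(\ddot q,\dot q,q)$ whose three components have norm at most $\bar q$. Let $k:\Omega\times\Omega\to\mathbb R^{n\times n}$ be a continuous covariance function, scaled so that $\operatorname{tr}k(p,p)\le1$, and let $\mathcal H$ be its RKHS. A diagonal $k$ gives one independent GP per joint, as in [1].

Suppose that a GP $\theta$ with covariance $k$ is observed through $d\zeta=\Psi_t^*\theta\,dt+\sqrt\lambda\,dw$, with linear maps $\Psi_t:\mathbb R^n\to\mathcal H$. Put $P=(\lambda I+\int_0^t\Psi\Psi^*)^{-1}$. The posterior mean is $P\int_0^t\Psi\,d\zeta$, and the posterior variance of $\Psi_t^*\theta$ is $\lambda\Psi_t^*P\Psi_t$. We use these formulas only to define the controller. The true system is fixed and is not assumed to be random.

## 3 Gaussian Process Model

Let $\tau(p)$ be the left side of (1), and let $\hat\tau$ be a known continuous estimate of it. Without prior knowledge one may take $\hat\tau(p)=\ddot q$.

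**Assumption 3.** The residual $\tilde\tau=\tau-\hat\tau$, restricted to $\Omega$, belongs to $\mathcal H$, and $\|\tilde\tau\|\le B$.

We denote by $\mathcal P$ the class of systems that satisfy Assumptions 2 and 3. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants which depend only on the *class data* $n,\bar q,h_1,h_2,L,B$. In Section 5 and the appendices, the class data also include the constants $a$ and $\nu$ introduced there. The hidden constants never depend on $R$, $T$ or the reference.

The GP is evaluated only on $p_d=(\ddot q_d,\dot q_d,q_d)$, so its inputs are free of noise. For a constant $\omega\ge1$, define the filtered torque
$$(\mathcal A\theta)(t)=\int_0^te^{-\omega(t-t')}\theta(p_d(t'))\,dt'.$$
Write $\mathcal A_T$ for this operator from $\mathcal H$ to $L^2([0,T];\mathbb R^n)$, and $\alpha_1\ge\alpha_2\ge\dots$ for the eigenvalues of $\mathcal A_T^*\mathcal A_T$. The scaling of $k$ gives
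$$\textstyle\sum_j\alpha_j\le T.\tag{4}$$

**Training signal.** Let $\langle e\rangle=\sqrt{1+|e|^2}$ and $\sigma(e)=e/\langle e\rangle$. The controller computes
$$d\hat e=dy_v+dy_p-\hat e\,dt,\quad\hat e(0)=0,\qquad dy=dy_v+\sigma(\hat e)\,dt.$$
For the analysis, put $s=\dot e+\sigma(e)$, $\eta=\hat e-e$ and $\eta'=\sigma(\hat e)-\sigma(e)$. Then $|\eta'|\le|\eta|$ and
$$dy=(s+\eta')dt+\sqrt R\,dw_v,\qquad d\eta=-\eta\,dt+\sqrt R\,(dw_p+dw_v).\tag{5}$$

**Posterior.** Define $\Phi_t:\mathbb R^n\to\mathcal H$ by $\Phi_t^*\theta=\theta(p_d(t))$. Its Hilbert-Schmidt norm is at most one. Let $\Pi$ be an orthogonal projection in $\mathcal H$. The default is $\Pi=I$, and a projection of finite rank gives a reduced GP. Set
$$\dot\Psi=-\omega\Psi+\Pi\Phi,\quad\Psi_0=0,\qquad P_t=\Big(\lambda_tI+\int_0^t\Psi\Psi^*\Big)^{-1},\qquad\Gamma=\Psi^*P\Psi,$$
$$\dot\lambda=R\,(\omega+\operatorname{tr}\Gamma),\qquad\lambda_0>0.\tag{6}$$
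These quantities are deterministic, and $\lambda\Gamma$ is the posterior variance of the filtered torque.

The training output is the current prediction corrected by the measured error, $d\zeta=\Psi^*\mu\,dt-h_2\,dy$. The mean $\mu_t=P_t\int_0^t\Psi\,d\zeta$ lies in the range of $\Pi$ and satisfies
$$d\mu=-h_2P\Psi\,dy-\dot\lambda P\mu\,dt,\qquad\mu_0=0.\tag{7}$$

### 3.1 Model variance

Let $\gamma_T(\Lambda)=\log\det(I+\Lambda^{-1}\int_0^T\Psi\Psi^*)$, which is twice the information gain [17] of the filtered observations. For $\Pi=I$ it equals $\sum_j\log(1+\alpha_j/\Lambda)$.

**Lemma 1.** *For all $t$ we have $\operatorname{tr}\Gamma_t\le\bar\kappa:=(4n^2/\lambda_0)^{1/3}$. For all $T$ and all $\Lambda\ge\lambda_0$,*
$$\lambda_0+RT\le\lambda_T\le\Lambda+R\omega T+R\gamma_T(\Lambda).\tag{8}$$

**Proof.** Let $\kappa=\operatorname{tr}\Gamma$. Since $\dot P=-P(\dot\lambda I+\Psi\Psi^*)P$ and $P\le I/\lambda_0$,
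$$\dot\kappa\le2\operatorname{tr}(\Phi^*\Pi P\Psi)-\operatorname{tr}\Gamma^2\le2\sqrt{\kappa/\lambda_0}-\kappa^2/n .$$
The right side is negative for $\kappa>\bar\kappa$, and $\kappa(0)=0$. This proves the first claim.

The lower bound in (8) follows from $\omega\ge1$. Once $\lambda_t\ge\Lambda$, we have
$$\kappa\le\operatorname{tr}\Psi^*\Big(\Lambda I+\int_0^t\Psi\Psi^*\Big)^{-1}\Psi=\frac{d}{dt}\gamma_t(\Lambda).$$
Integrating (6) from the time at which $\lambda$ reaches $\Lambda$ gives the upper bound. ∎

Rule (6) therefore does as well as the best $\Lambda$ in (8), at every time.

## 4 Tracking control with GPR

Let $\operatorname{sat}_b$ be the projection of $\mathbb R^n$ onto the ball of radius $b$. The control law is
$$\begin{gathered}dU=\big[\hat\tau(p_d)+\operatorname{sat}_b(v)\big]dt-K\,dy,\\ v=\mu(p_d)-\dot\lambda\,\Psi^*P\mu,\qquad K=h_2(\omega I+\Gamma).\end{gathered}\tag{9}$$
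It consists of the estimated model, the GP mean with a correction for the changing regularization, and PD feedback whose gain is affine in the variance.

**Theorem 1 (CTC-GPR with noisy sensors).** *There are constants $\omega,b,c_0,R_0>0$, depending only on the class data, with the following property. Let Assumptions 1–3 hold, and let $0<R\le R_0$, $|x(0)|\le r_0$ and $T_f\in(0,\infty]$. Suppose that*
$$\lambda_0\ge R\log(1/R)+c_0(r_0^2+r_0^6)+\|\mathcal A_{T_f}(I-\Pi)\|^2.\tag{10}$$
*Then the closed loop with (9) has a unique global solution, and for all finite $T\le T_f$,*
$$\mathbb E J_T\lesssim\lambda_T=\lambda_0+R\int_0^T(\omega+\operatorname{tr}\Gamma)\,dt.\tag{11}$$
*Moreover, with probability $1-O(R)$, the bound $J_T\lesssim\lambda_T$ holds for all these $T$ simultaneously.*

For $\Pi=I$, the last term of (10) vanishes and $T_f=\infty$ is allowed.

The proof uses two Lyapunov functions. The first confines the state whatever the GP predicts. The second accounts for the learning. In this section, $c,c_1,c_2,\dots$ depend on the class data but **not** on $\omega$, $b$ or $c_0$. We choose $b$ first, then $\omega$, and then $c_0\ge1$ and $R_0\le 1/3$.

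Put $\bar K=h_2(\omega+\bar\kappa)$, so that $h_2\omega I\le K\le\bar KI$. By (10),
$$R\bar K^3\le4h_2^3\big(R\omega^3+4n^2/\log(1/R)\big),\tag{12}$$
which is as small as we wish for small $R_0$. In particular,
$$\dot\lambda\|P\Psi\|\le R\bar K\sqrt{\bar\kappa/\lambda_0}\le(R\bar K^3)^{1/2}(R/\lambda_0)^{1/2}\le1,$$
and therefore
$$|v|\le2\|\mu\|.\tag{13}$$

From now on $\sigma$ stands for $\sigma(e)$. With $\dot q_r=\dot q_d-\sigma$, the closed loop is
$$H\,ds=\big[-Cs+\operatorname{sat}_b(v)-\tilde\tau(p_d)+\Delta\big]dt-K\,dy,\tag{14}$$
where $\Delta=\tau(p_d)-H(q)\ddot q_r-C(q,\dot q)\dot q_r-F(q,\dot q)$. We have $\ddot q_r=\ddot q_d-D\sigma(e)\dot e$ with $|D\sigma|\le1$, and
$$C(q,\dot q)\dot q_r-C(q_d,\dot q_d)\dot q_d=C(q,\dot e)\dot q_r-C(q,\dot q_d)\sigma+\big[C(q,\dot q_d)-C(q_d,\dot q_d)\big]\dot q_d .$$
Since $\dot q_r$ is bounded, $|\dot e|\le|s|+|\sigma|$ and $\min\{1,|e|\}\le\sqrt2|\sigma|$, Assumption 2 gives the global bound
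$$|\Delta|\le c\,(|s|+|\sigma|).\tag{15}$$

**Lemma 2.** *Let $W=\frac12s^\top Hs+\langle e\rangle-1+\bar K|\eta|^2$ and $Z=\max\{W-3,0\}$. Given $b$, the constants $\omega,c_0,R_0$ can be chosen such that the solution is global and $\mathbb E\int_0^tZ^2\le2\lambda_t$ for all $t$. Moreover, with probability $1-O(R)$,*
$$\int_0^tZ^2\le4\lambda_t\quad\text{for all }t\ge0.\tag{16}$$
*Any sufficiently large $\omega$ is admissible.*

**Proof.** Apply Itô's formula with (5), (14), (15), the skew-symmetry of $\dot H-2C$, and the bounds $|\tilde\tau(p_d)|\le B$ and $|\sigma|\le1$. The drift of $W$ is at most
$$-s^\top Ks+|s^\top K\eta'|+(b+c)|s|+c|s|^2-|\sigma|^2-2\bar K|\eta|^2+cR\bar K^2 .$$
Here $|s^\top K\eta'|\le\frac14s^\top Ks+\bar K|\eta|^2$. For $\omega\ge8c$, also $(b+c)|s|+c|s|^2\le\frac14s^\top Ks+2(b+c)^2/\omega$. For large $\omega$ and small $R_0$, we obtain
$$dW\le\big(\tfrac38-D\big)dt+dM,\qquad D=\tfrac12s^\top Ks+|\sigma|^2+\bar K|\eta|^2 .$$
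The local martingale is given by $dM=\sqrt R\,[(2\bar K\eta-Ks)^\top dw_v+2\bar K\eta^\top dw_p]$, so its quadratic variation satisfies $d[M]\le\epsilon D\,dt$ with $\epsilon=12R\bar K$.

The coefficients of the closed loop are locally Lipschitz in the state. The drift bound excludes an explosion of $(s,e,\eta)$, and (7) is linear in $\mu$. The solution is therefore unique and global.

If $W\ge3$, one of $\frac12s^\top Hs$, $\langle e\rangle-1$ and $\bar K|\eta|^2$ is at least one. In each case $D\ge\frac34$, so the drift of $W$ is at most $-D/2$. For $r\in\{3,5\}$, the drift of $Z^r$ is thus at most
$$\tfrac r2\big[-Z^{r-1}+(r-1)\epsilon Z^{r-2}\big]D .$$
For $Z\ge2(r-1)\epsilon$, this is at most $-\frac r4Z^{r-1}D$. Otherwise $W\le4$, and so $D\le c\bar K$. In both cases,
$$dZ^r\le\big[-\tfrac r4Z^{r-1}D+cR^{r-1}\bar K^r\big]dt+rZ^{r-1}dM.\tag{17}$$
Let $N_t=\int_0^t3Z^2dM$. We use (17) with $r=3$, and then with $r=5$ after localization. Together with (12), this gives
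$$\int_0^tZ^2\le2(Z_0^3+Rt+N_t),\qquad\mathbb E[N]_t\le9\epsilon\,\mathbb E\int_0^tZ^4D\le c\,(R\bar KZ_0^5+R^3t).\tag{18}$$

Next we bound $Z_0$. Since $\eta(0)=-e(0)$ and $\lambda_0\ge r_0^2$, we have $W_0\lesssim r_0^2+r_0^{4/3}$, with a constant independent of $c_0$. If $Z_0>0$, it follows that $r_0\gtrsim1$. Then $Z_0\lesssim r_0^2$, $\lambda_0\gtrsim1$ and $\bar K\lesssim1$. For large $c_0$ we therefore always have $Z_0^3\le\lambda_0$ and $\bar KZ_0^5\lesssim\lambda_0^2$.

The bound in expectation now follows from (8) and (18). For (16), put $t_j=(2^j-1)\lambda_0/R$, so that $\lambda_t\ge2^j\lambda_0$ for $t\ge t_j$. Doob's inequality on the intervals $[0,t_{j+1}]$ gives
$$\mathbb P\{\exists t:N_t>\lambda_t\}\lesssim\sum_{j\ge0}\frac{R\lambda_0^2+2^{j+1}R^2\lambda_0}{4^j\lambda_0^2}\lesssim R .$$
Outside this event, (18) implies (16). ∎

Let $\theta=\Pi\tilde\tau$ and $\varrho=\mathcal A(I-\Pi)\tilde\tau$. By (10), $\int_0^{T_f}|\varrho|^2\le B^2\lambda_0$. Put
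$$Q=|s|^2+|\sigma|^2+|\eta|^2+|\varrho|^2 .$$
The inequalities $|s|^2\le2(3+Z)/h_1$ and $|e|\le(4+Z)|\sigma|$ give
$$|s|^4+|x|^2\le c\,(Q+Z^2),\qquad|x|^2\le c\,(1+Z^2).\tag{19}$$

**Lemma 3.** *For sufficiently large $\omega$, there is a process $V\ge\lambda\|\mu-\theta\|^2$ with $V_0\le c\lambda_0$ such that, as long as $|v|\le b$,*
$$dV\le\Big[-\frac{h_1}8Q+c_2\big(Z^2+|\varrho|^2+\dot\lambda\big)\Big]dt+dM'.\tag{20}$$
*Here $M'$ is a continuous local martingale with $M'_0=0$ and $d[M']\le c_3RQ\,dt$.*

**Proof.** Let $\phi=\Psi^*(\mu-\theta)$, so that $\phi-\varrho=\Psi^*\mu-\mathcal A\tilde\tau$. By (7) and (9),
$$d(\phi-\varrho)+\omega(\phi-\varrho)\,dt=\big[v-\tilde\tau(p_d)\big]dt-h_2\Gamma\,dy.\tag{21}$$
Put $z=Hs-\phi+\varrho$ and $\Delta'=C^\top s+\Delta$. While the saturation is inactive, (14), (21) and $\dot H=C+C^\top$ give
$$dz=\big[\omega(\phi-\varrho)+\Delta'\big]dt-h_2\omega\,dy .$$
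The variance-dependent part of the gain has cancelled against the update of the mean.

Let $V_1=\langle\mu-\theta,P^{-1}(\mu-\theta)\rangle$. Itô's formula and the identity $\|\mu-\theta\|^2-2\langle\mu-\theta,\mu\rangle=\|\theta\|^2-\|\mu\|^2$ yield
$$\begin{aligned}dV_1&=\big[|\phi|^2+\dot\lambda(\|\theta\|^2-\|\mu\|^2)+h_2^2R\operatorname{tr}\Gamma\big]dt-2h_2\phi^\top dy,\\ d\big(|z|^2/\omega\big)&=\big[2z^\top(\phi-\varrho+\Delta'/\omega)+nh_2^2R\omega\big]dt-2h_2z^\top dy.\end{aligned}$$
Put $g=\phi+z=Hs+\varrho$. Then $|\phi|^2+2z^\top\phi=|g|^2-|z|^2$. Adding the two equations and completing the square in $z$, we find
$$d\big(V_1+|z|^2/\omega\big)\le\big[|g|^2+|\Delta'/\omega-\varrho|^2+(B^2+nh_2^2)\dot\lambda\big]dt-2h_2g^\top dy .$$
The unknown inertia is handled by the inequality $|Hs|^2-2h_2s^\top Hs\le-h_1h_2|s|^2$. With Young's inequality, it gives, for some $c_1\ge1$,
$$|g|^2-2h_2g^\top(s+\eta')\le-\tfrac{h_1}2|s|^2+c_1(|\eta|^2+|\varrho|^2).$$
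Now define
$$V=V_1+|z|^2/\omega+\tfrac{h_1}2(\langle e\rangle-1)+c_1|\eta|^2 .$$
We have $\frac d{dt}\langle e\rangle=\sigma^\top(s-\sigma)\le\frac12(|s|^2-|\sigma|^2)$, and the drift of $|\eta|^2$ is $2nR-2|\eta|^2$. Hence the drift of $V$ is at most
$$-\tfrac{h_1}4Q+2|\Delta'|^2/\omega^2+c\,(|\varrho|^2+\dot\lambda).$$
Since $|C^\top s|\le c(1+|s|)|s|$, the bounds (15) and (19) give $|\Delta'|^2\le c(Q+Z^2)$. This proves (20) for large $\omega$, with
$$dM'=2\sqrt R\,\big[c_1\eta^\top(dw_p+dw_v)-h_2g^\top dw_v\big].$$
Finally, $V_0\le B^2\lambda_0+cr_0^2\le c\lambda_0$. ∎

**Proof of Theorem 1.** For $\beta,\xi>0$, the exponential martingale inequality states that $\mathbb P\{\exists t:M'_t\ge\frac\beta2[M']_t+\xi\}\le\exp(-\beta\xi)$. Take $\beta=h_1/(8c_3R)$ and $\xi=8c_3\lambda_0/h_1$. Then
$$M'_t\le\frac{h_1}{16}\int_0^tQ+c\lambda_0\quad\text{for all }t,$$
except with probability $\exp(-\lambda_0/R)\le R$. Let $E$ be the event on which this bound and (16) hold. Its probability is $1-O(R)$.

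Let $t_*$ be the first time at which $\|\mu\|=b/2$. By (13), the saturation is inactive before $t_*$. On $E$, integration of (20) gives
$$V_t+\frac{h_1}{16}\int_0^tQ\le c_4\lambda_t,\qquad t\le\min\{t_*,T_f\}.\tag{22}$$
It follows that $\|\mu_t\|\le B+\sqrt{c_4}$ for these $t$. The constant $c_4$ does not depend on $b$ or $\omega$, so we may choose $b=2(B+\sqrt{c_4})+2$. By continuity, $t_*$ is then not reached on $E$ within the horizon. Now (16), (19) and (22) give $J_T\lesssim\lambda_T$ on $E$ for all finite $T\le T_f$.

On the complement of $E$, we use the second bound in (19). This yields
$$\mathbb EJ_T\lesssim\lambda_T+T\,\mathbb P(E^c)+\mathbb E\int_0^TZ^2\lesssim\lambda_T.\qquad∎$$

## 5 Optimality of the tracking error

We fix $\omega$ as in Theorem 1 and start the system on the reference, $x(0)=0$. The minimax cost is
$$\mathcal J_*(q_d,T)=\inf_{\text{controllers}}\ \sup_{\mathcal P}\ \mathbb EJ_T .$$
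A lower bound requires that $\mathcal P$ is not too small. Let $\mathbf n_1$ be the first unit vector.

**Assumption 4.** There is an $a>0$ such that

- (i) every $\theta\in\mathcal H$ with $\|\theta\|\le a$ is the residual of a system in $\mathcal P$;
- (ii) $\mathcal P$ contains the systems $\ddot q=u+a(\dot q_1+\beta)\mathbf n_1$ with $|\beta|\le1$.

Part (i) says that the covariance function describes physically possible residuals. Part (ii) admits a mass with an unknown load and slightly negative damping, as on the falling branch of a friction curve. Both are verified for the Matérn class in Section 5.1.

By (ii), the constant function $a\mathbf n_1$ lies in $\mathcal H$ and has norm at most $2B$. Hence $\alpha_1\gtrsim1$ for $T\ge1$, and the equation
$$\Lambda_*=R\sum_j\log_+\frac{\alpha_j}{\Lambda_*}\tag{23}$$
has a unique positive solution.

**Theorem 2 (minimax tracking error).** *Let Assumption 4 hold. There is an $R_0>0$, depending only on the class data, such that for every reference satisfying Assumption 1, every $T\ge1$ and every $0<R\le R_0$,*
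$$\mathcal J_*(q_d,T)\asymp RT+\Lambda_* .$$
*The upper bound is attained by (9) with $\lambda_0=2\Lambda_*+R\log(1/R)$, where $\Pi$ projects onto the eigenvectors of $\mathcal A_T^*\mathcal A_T$ with $\alpha_j>2\Lambda_*$.*

The lower bound rests on the fact that the tracking error is the only signal in the measurements (2). A controller that keeps it small receives little information about the system.

**Lemma 4.** *Suppose that a controller achieves $\mathbb EJ_T\le\mathcal J$ on each of $M$ systems. Suppose also that a function of the seed and the measurements on $[0,T]$ identifies the true system whenever $J_T\le2\mathcal J$. Then $\mathcal J\ge R\log(M/4)$.*

**Proof.** We use the following consequence of Girsanov's theorem [18, Proposition 1]. If $w$ is a Wiener process and $f$ is adapted to its underlying filtration, then the law of $w+\int f\,dt$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^T|f|^2$ with respect to Wiener measure.

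Apply this to (2), conditionally on the seed. Under each system, the law of the seed and the measurements has relative entropy at most $\mathcal J/(2R)$ with respect to one common measure. The mutual information between a uniformly drawn system and these data is therefore at most $\mathcal J/(2R)$.

By Markov's inequality, the identification succeeds with probability at least $\frac12$. Fano's inequality gives $\mathcal J/(2R)\ge\frac12\log M-\log2$. ∎

**Proof of Theorem 2.** *Upper bound.* Condition (10) holds with $T_f=T$, because $\|\mathcal A_T(I-\Pi)\|^2\le2\Lambda_*$. Furthermore,
$$\gamma_T(\lambda_0)\le\sum_{\alpha_j>2\Lambda_*}\log\Big(1+\frac{\alpha_j}{2\Lambda_*}\Big)\le\sum_j\log_+\frac{\alpha_j}{\Lambda_*}=\frac{\Lambda_*}R .$$
Theorem 1 and (8) give $\mathbb EJ_T\lesssim\Lambda_*+RT+R\log(1/R)$. Either $\Lambda_*\ge\sqrt R$, or (23) gives $\Lambda_*\ge R\log(\alpha_1/\sqrt R)$. In both cases $R\log(1/R)\lesssim\Lambda_*$ for small $R_0$.

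For the lower bounds, fix a controller and let $\mathcal J$ be its worst-case expected cost.

*The bound $\mathcal J\gtrsim RT$.* We may assume $\mathcal J\le RT$. For the systems in Assumption 4(ii), variation of constants gives
$$\dot e_1(t)=\beta(e^{at}-1)+\xi_t,$$
where $\xi$ is determined by $U$ and the reference. The $L^2(0,T)$ norm $\ell$ of $e^{at}-1$ satisfies $\ell\gtrsim e^{aT}$.

Take values of $\beta\in[-1,1]$ with spacing $3\sqrt{2RT}/\ell$. Whenever $J_T\le2RT$, the true value is the one that minimizes $\|\beta(e^{at}-1)+\xi\|_{L^2}$. The number of values is $M\gtrsim e^{aT}/\sqrt{RT}$, which is at least $4e^{aT/2}$ for small $R_0$. Lemma 4 gives $\mathcal J\ge aRT/2$.

*The bound $\mathcal J\gtrsim\Lambda_*$.* By the previous step, we may assume $\Lambda_*\ge RT$. Then (4) and (23) give $\Lambda_*\le RT/\Lambda_*\le1$.

Let $\mathcal F$ denote convolution with $e^{-\omega t}$, and consider the known signal $\bar u=\mathcal F(dU)-\mathcal A\hat\tau$. Put
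$$\delta_H=H(q)\dot q-H(q_d)\dot q_d,\qquad\delta_G=G(q,\dot q)-G(q_d,\dot q_d).$$
Subtract from (3) the same equation along the reference, whose right side is $\tau(p_d)dt$. Since $\delta_H(0)=0$, filtering gives
$$\bar u-\mathcal A\tilde\tau=\delta_H+\mathcal F(\delta_G-\omega\delta_H).$$
By Assumption 2, $|\delta_H|\lesssim|x|$ and $|\delta_G|\lesssim|x|+|x|^2$. The filter is bounded from $L^1$ to $L^2$ and from $L^2$ to $L^2$, so
$$\|\bar u-\mathcal A_T\tilde\tau\|\lesssim\sqrt{J_T}+J_T.\tag{24}$$

The compact ellipsoid $\{\mathcal A_T\theta:\|\theta\|\le a\}$ has semi-axes $a\sqrt{\alpha_j}$. Choose a maximal $\delta$-separated subset with $\delta=a\sqrt{\Lambda_*}/4$. By Assumption 4(i), each of its $M$ points comes from a system in $\mathcal P$. The balls of radius $\delta$ around these points cover the ellipsoid. Project onto the axes with $\alpha_j>\Lambda_*$, of which there is at least one, and compare volumes. This gives
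$$M\ge\prod_{\alpha_j>\Lambda_*}4\sqrt{\alpha_j/\Lambda_*}\ge4\exp\big(\Lambda_*/(2R)\big).$$

Suppose that $\mathcal J\le\varepsilon\Lambda_*$ for a sufficiently small constant $\varepsilon<\frac12$. Since $\Lambda_*\le1$, the left side of (24) is less than $\delta/2$ whenever $J_T\le2\mathcal J$. The point nearest to $\bar u$ then identifies the system. Lemma 4 gives $\mathcal J\ge\Lambda_*/2$, a contradiction. ∎

**Remark 1.** The term $RT$ is a finite-time counterpart of the signal-to-noise limit for the stabilization of unstable linear systems [19]. It shows that no amount of learning gives perfect tracking uniformly over $\mathcal P$. The term $\Lambda_*$ is the cost of learning the residual dynamics.

### 5.1 Matérn covariance functions

Let $\mathcal W^r$ denote the $L^2$ Sobolev space of order $r$, and fix $\nu>1$. Take $\hat\tau(p)=\ddot q$, and let $\mathcal H$ consist of the functions
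$$\theta(p)=\tilde H(q)\ddot q+\tilde C(q,\dot q)\dot q+f(q,\dot q),\qquad p\in\Omega.\tag{25}$$
Here $\tilde H$ is symmetric with entries in $\mathcal W^{\nu+n+1}(\mathbb R^n)$, $\tilde C$ is its Coriolis matrix, and $f$ has entries in $\mathcal W^{\nu+n}(\mathbb R^{2n})$. The norm of $\theta$ is the smallest Sobolev norm of such a pair $(\tilde H,f)$, scaled so that $\operatorname{tr}k\le1$. This is the RKHS of a physically consistent GP in the spirit of [3], with independent Matérn priors on the entries. The prior on $f$ has smoothness $\nu$.

By a cutoff argument, every system with sufficiently smooth $H$ and $F$ has its residual in $\mathcal H$. This gives Assumption 4(ii) for small $a$. By Sobolev embedding, a small norm makes $\tilde H$ small in $C^2$ and $f$ small in $C^1$, uniformly on the whole space. This gives Assumption 4(i), with $H=I+\tilde H$ and $F=f$.

**Theorem 3 (Matérn class).** *For all $T\ge1$ and $0<R\le R_0$,*
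$$\sup_{q_d}\frac{\mathcal J_*(q_d,T)}T\asymp R+\min\Big\{R^{\frac{2\nu+3}{2\nu+4}}\,T^{-\frac1{2\nu+4}},\ \ R^{\frac{2\nu+4n+1}{2\nu+6n+1}}\,T^{-\frac{2\nu+2n+1}{2\nu+6n+1}}\Big\},\tag{26}$$
*where the supremum is over all references satisfying Assumption 1. The law (9) with $\Pi=I$ and $\lambda_0=R\log(1/R)$ attains the upper bound for all references and all $T\ge1$ simultaneously.*

The proof needs two estimates of the eigenvalues.

**Lemma 5.** *For every reference and all $T,j\ge1$,*
$$\alpha_j\lesssim\min\Big\{(T/j)^{2\nu+3},\ (1+T/j)(T/j)^2j^{-\frac{2\nu+1}{2n}}\Big\}.$$

**Proof.** See Appendix A.

**Lemma 6.** *There are constants $m_0,c>0$ with the following property. For all $T\ge1$ and $m\ge\max\{T,m_0\}$, some reference has at least $cm$ eigenvalues with*
$$\alpha_j\gtrsim\min\Big\{(T/m)^{2\nu+3},\ (T/m)^2m^{-\frac{2\nu+1}{2n}}\Big\}.$$

**Proof.** See Appendix B.

**Proof of Theorem 3.** Put $r_1=2\nu+3$ and $r_2=2+(2\nu+1)/(2n)$. Define $m_1,m_2$ by
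$$T^{r_1}m_1^{-r_1}=Rm_1,\qquad T^2m_2^{-r_2}=Rm_2,$$
and let $m=\min\{m_1,m_2\}$ and $\bar m=T+m$. The right side of (26) equals $R\bar m/T$. Also, $m$ is at least a fixed negative power of $R$. Hence $m\ge m_0$ and $m\ge\log(1/R)$ for small $R_0$.

Let $i$ be an index with $m=m_i$. Lemma 5 gives
$$\alpha_j\lesssim R\bar m\,(1+\bar m/j)(\bar m/j)^{r_i}.$$
Since $r_i>1$, comparison with an integral yields $\gamma_T(R\bar m)\lesssim\bar m$. Theorem 1 and (8) with $\Lambda=R\bar m$ give $\mathbb EJ_T\lesssim R\bar m$.

For the lower bound, Theorem 2 gives $\mathcal J_*\gtrsim RT$, which suffices if $m\le T$. Otherwise, Lemma 6 provides a reference with $cm$ eigenvalues of size at least $c'Rm$, for a constant $c'>0$. Either $\Lambda_*\ge c'Rm/3$, or each of these eigenvalues contributes at least one to the sum in (23), so that $\Lambda_*\ge cRm$. Theorem 2 completes the proof. ∎

### 5.2 Design guidelines

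Identity (21) determines the gain function. Its slope in the variance is $h_2/\lambda_t$, and the relevant variance is that of the filtered torque along the reference. The base gain $h_2\omega$ only has to dominate the constants of the class. It does not grow with the accuracy.

By (11), the mean-square error is at most of order $\lambda_0/T$ plus $R$ times the average gain. If the reference is known in advance, Theorem 2 gives an optimal controller of finite dimension. Otherwise, the choice $\Pi=I$ needs no preview and tunes its regularization by (6).

## 6 Illustration

### 6.1 Case study

Consider two degrees of freedom and the Matérn class with $\nu=3/2$. Theorem 3 gives the following orders.

| Horizon | Optimal worst-case mean-square error | Average gain of (9), at most |
|---|---|---|
| $1\le T\le R^{-3/10}$ | $R^{6/7}T^{-1/7}$ | $(RT)^{-1/7}$ |
| $R^{-3/10}\le T\le R^{-1/2}$ | $R^{3/4}T^{-1/2}$ | $R^{-1/4}T^{-1/2}$ |
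| $T\ge R^{-1/2}$ | $R$ | $1$ |

In the first regime, a worst-case reference keeps entering unexplored parts of the state space. In the second, it crosses known regions in new directions. In the third, the error has reached the noise floor. For general $n$ and $\nu$, this happens after a time of order $R^{-2n/(2\nu+2n+1)}$.

For comparison, a scalar velocity loop with a constant gain $K$ and an uncompensated unit load has stationary mean-square error $K^{-2}+RK/2$. This is of order $R^{2/3}$ at best, and it requires a permanent gain of order $R^{-1/3}$.

### 6.2 Discussion

The results are sharp in $R$, $T$ and the reference, but the constants are not optimized. They concern the integrated error, not the error at each instant. White noise idealizes fast sampling, and the effects of a finite sampling rate and of torque limits are not treated. The controller needs a noisy velocity measurement, the value of $R$, and bounds for the class data. Discontinuous friction and the case of position measurements alone remain open.

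## Conclusion

With noisy sensors, the best achievable worst-case tracking error for an unknown EL system is determined, up to constants, by the noise intensity and the spectrum of the covariance function along the reference. A GP mean in the feed-forward path and a gain that is affine in the GP variance attain this error. No causal controller improves on it by more than a constant factor, whatever its gains or its learning method.

## Appendix A. Proof of Lemma 5

Let $X(t)=(q_d(t),\dot q_d(t))$. After a cutoff, each component of (25) along the reference is a sum of $n+1$ terms $\beta(t)f(X(t))$. Here $\beta$ is one or a component of $\ddot q_d$, and $f\in\mathcal W^{\nu+n}(\mathbb R^{2n})$ depends linearly and boundedly on $\theta$. We split the operator of each term into a part of finite rank and a Hilbert-Schmidt part. Ranks and norms are subadditive, so it suffices to treat one term.

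If the rank is at most $r$ and the remainder has squared Hilbert-Schmidt norm $S$, then
$$\alpha_{r+m}\le S/m\qquad\text{for every integer }m\ge1.\tag{27}$$

Sufficiently smooth compactly supported wavelets give a Riesz basis of $\mathcal W^{\nu+n}(\mathbb R^{2n})$ of the form
$$\psi_\iota(X)=2^{-l\nu}\psi(2^lX-z),\qquad l\ge0,\quad z=(z_q,z_v)\in\mathbb Z^{2n},$$
where $\psi$ ranges over finitely many bounded functions [20]. We discard those that vanish on $\{|q|,|\dot q|\le\bar q\}$. At each level $l$, the supports have diameter $O(2^{-l})$ and bounded overlap.

Divide $[0,T]$ into $m$ intervals of length $\delta=T/m$. Restarting the filter from zero on each interval changes the operator by rank at most $m$. Let $T_{\iota i}$ be the time that $X$ spends in the support of $\psi_\iota$ during interval $i$. On that interval, the restarted filter maps $\psi_\iota$ to a function of size $O(2^{-l\nu}T_{\iota i})$. If a set $\mathcal S$ of $O(m)$ wavelets is also assigned to the part of finite rank, then $r\lesssim m$ and
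$$S\lesssim\delta\sum_{\iota\notin\mathcal S}2^{-2l\nu}\sum_iT_{\iota i}^2.\tag{28}$$

**First bound.** Let $m\ge T$. Let $\mathcal S$ contain the wavelets with $2^l\le1/\delta$ whose support meets the curve $X([0,T])$. The curve has length $O(T)$, so $\mathcal S$ has $O(T/\delta)=O(m)$ elements. We have $T_{\iota i}\le\delta$, and the sum of all $T_{\iota i}$ on one level is $O(T)$. Thus (28) gives $S\lesssim T\delta^{2\nu+2}=m\delta^{2\nu+3}$.

By (27), the first bound holds when $j$ exceeds a constant multiple of $T$. For $j\lesssim T$, it follows from $\alpha_j\le T/j$, which is a consequence of (4).

**Second bound.** Put $v_\iota=2^{-l}(1+|z_v|)$. On the support of $\psi_\iota$, we have $v_\iota\asymp2^{-l}+|\dot q|$, and $v_\iota\lesssim1$. We claim that
$$T_{\iota i}\lesssim(1+\delta)\,2^{-l}v_\iota^{-3/2}.\tag{29}$$
If $|z_v|$ is below a sufficiently large constant, then $2^{-l}v_\iota^{-3/2}\gtrsim1$ and the claim is trivial. Otherwise let $\mathbf d=z_v/|z_v|$. Then $\mathbf d^\top\dot q_d\ge v_\iota/2$ whenever $X$ is in the support.

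Consider a time window of length $\sqrt{2v_\iota/\bar q}$. The second derivative of $\mathbf d^\top\dot q_d$ is bounded by $\bar q$. By the error bound for linear interpolation, $\mathbf d^\top\dot q_d\ge v_\iota/4$ between the first and the last visit to the support in this window. Between these visits, $\mathbf d^\top q_d$ changes by $O(2^{-l})$, so they are $O(2^{-l}/v_\iota)$ apart. An interval of length $\delta$ is covered by $O((1+\delta)v_\iota^{-1/2})$ windows. This proves (29).

Define
$$\rho_\iota=2^{-l(2\nu+1)}v_\iota^{-3/2},\qquad\varepsilon=m^{-\frac{2\nu+1}{2n}},\qquad\mathcal S=\{\iota:\rho_\iota>\varepsilon\}.$$
Let $2^{l_*}=m^{1/(2n)}$. Membership in $\mathcal S$ means $v_\iota<2^{-\frac23(2\nu+1)(l-l_*)}$. Counting the values of $z_q$ and $z_v$ gives
$$\#\mathcal S\lesssim\sum_{l\ge0}2^{2nl}\min\Big\{1,\ 2^{-\frac{2n}3(2\nu+1)(l-l_*)}\Big\}\lesssim m,$$
where the series converges because $\nu>1$.

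At a fixed point $X$, the weights of the wavelets whose support contains $X$ are comparable to $2^{-l(2\nu+1)}(2^{-l}+|\dot q|)^{-3/2}$. This decreases geometrically in $l$, so the weights that are at most $\varepsilon$ sum to $O(\varepsilon)$. Integrating along the curve and using (28) and (29), we obtain
$$S\lesssim\delta(1+\delta)\sum_{\iota\notin\mathcal S}\rho_\iota\sum_iT_{\iota i}\lesssim\delta(1+\delta)T\varepsilon=m\,\delta^2(1+\delta)\,\varepsilon .$$
By (27), the second bound holds for all $j$ above a constant. For bounded $j$, it follows from (4). ∎

## Appendix B. Proof of Lemma 6

**The reference.** Use coordinates $\xi=(\xi_1,\xi')$ with $\xi'=(\xi_2,\xi_3,\xi_4)\in\mathbb R_{>0}\times\mathbb R^{n-1}\times\mathbb R^{n-1}$, defined by
$$q=\varepsilon\,(\xi_1,\ \xi_4+\xi_1\xi_3),\qquad\dot q=\varepsilon\sqrt{2\xi_2}\,(1,\ \xi_3).$$
This is a diffeomorphism onto $\{\dot q_1>0\}$. For an integer $N\ge1$, let
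$$\mathcal G=(8,0,\dots,0)+N^{-1}\{0,\dots,N-1\}^{2n-1}.$$

A *pass* with offset $o\in\mathcal G$ and slope $\vartheta\in[0,1)$ is the segment
$$\xi'=o+(\vartheta\xi_1,0,\dots,0),\qquad0\le\xi_1\le2 .$$
It is traced by the motion with $\ddot\xi_1=\vartheta$ and $\xi_2=\dot\xi_1^2/2$. The speed $\dot\xi_1$ lies in $[4,5]$, so a pass lasts at most half a time unit.

Given at most $\lfloor T\rfloor$ passes, start them at the times $0,1,2,\dots$. Join them by polynomials of degree seven that match derivatives up to order three, and finally bring the motion to rest in the same way. For a fixed small $\varepsilon$, the result satisfies Assumption 1.

**Reduction to line integrals.** Let $\chi$ be a fixed smooth cutoff with compact support in $\{\xi_2>0\}$ that equals one on $[0,2]\times[8,11]\times[0,1]^{2n-2}$. To a smooth function $f(\xi)$ with period one in each variable, assign the residual $\theta=\chi f\,\mathbf n_1$. Then $\|\theta\|\lesssim\|f\|_{\mathcal W}$, where $\|f\|_{\mathcal W}$ is the Sobolev norm of order $\nu+n$ on the torus.

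For functions on $(0,2)$, consider the Hilbert norm
$$\|g\|_{-1}=\sup\Big\{\Big|\int_0^2g\varphi\Big|:\ \varphi(0)=\varphi(2)=0,\ \|\varphi'\|_{L^2}\le1\Big\}.$$
Let $g$ be the restriction of $f$ to a pass, and put $\tilde\varphi(t)=\varphi(\xi_1(t))\dot\xi_1(t)$. Integration by parts over the time interval of the pass gives
$$\int_0^2g\varphi\,d\xi_1=\int(\mathcal A\theta)_1\,\big(\omega\tilde\varphi-\dot{\tilde\varphi}\big)\,dt .$$
The passes occupy disjoint time intervals, so
$$\|\mathcal A_T\theta\|^2\gtrsim\sum_{\text{passes}}\|g\|_{-1}^2.\tag{30}$$
By the min-max principle, it suffices to find a space of functions $f$ of dimension $\gtrsim m$ on which the ratio of the sum in (30) to $\|f\|_{\mathcal W}^2$ has the claimed size.

**Case 1: $T^{2n}<m^{2n-1}$.** Take $N=\lceil m/T\rceil$, so that $N^{2n-1}>T$. Use $\lfloor T\rfloor$ passes with slope zero and distinct offsets $o_i$. Fix a smooth $\psi$ supported in $(0,1)\times(-\frac12,\frac12)^{2n-1}$ with $\psi(\cdot,0)\ne0$. Let $f$ be the periodization of
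$$\sum_i\sum_{l=0}^{N-1}c_{il}\,\psi\big(N\xi_1-l,\ N(\xi'-o_i)\big).$$
These functions form a space of dimension $\lfloor T\rfloor N\ge m/2$. The supports are disjoint, so scaling and interpolation between integer orders give $\|f\|_{\mathcal W}^2\lesssim N^{2\nu}\sum c_{il}^2$.

On pass $i$, the choice of $\varphi$ proportional to $g$ gives
$$\|g\|_{-1}^2\ge\|g\|_{L^2}^4/\|g'\|_{L^2}^2\gtrsim N^{-3}\sum_lc_{il}^2 .$$
The ratio is therefore $\gtrsim N^{-2\nu-3}\asymp(T/m)^{2\nu+3}$.

**Case 2: $T^{2n}\ge m^{2n-1}$.** Take $N=\lfloor m^{1/(2n)}\rfloor$ and $D=\lfloor T/N^{2n-1}\rfloor\ge1$. Then $1+N/D\lesssim m/T$. Use all offsets in $\mathcal G$ with all slopes $\vartheta\in\{0,1/D,\dots,(D-1)/D\}$. These are at most $\lfloor T\rfloor$ passes. Let
$$f=2\operatorname{Re}\sum_\kappa g_\kappa(\xi_1)\,e^{2\pi\mathrm i\kappa\cdot\xi'},\qquad g_\kappa(\xi_1)=\sum_{0\le l<N/4}c_{\kappa l}\,e^{-2\pi\mathrm il\xi_1},$$
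where $\kappa\in\{0,\dots,N-1\}^{2n-1}$ and $N/4\le\kappa_1<N/2$. For large $m_0$, this space has dimension $\gtrsim N^{2n}\asymp m$. Moreover, $\|f\|_{\mathcal W}^2\lesssim N^{2\nu+2n}\sum|c_{\kappa l}|^2$.

The frequencies $\pm\kappa$ are distinct modulo $N$. By discrete orthogonality on $\mathcal G$, the sum in (30) equals
$$2N^{2n-1}\sum_\kappa\sum_\vartheta\big\|g_\kappa\,e^{2\pi\mathrm i\vartheta\kappa_1\xi_1}\big\|_{-1}^2.\tag{31}$$
Let $g_{\kappa\vartheta}$ consist of the terms of $g_\kappa$ with $|l-\vartheta\kappa_1|\le N/D$, and let $E_{\kappa\vartheta}$ be the sum of the corresponding $|c_{\kappa l}|^2$. Use the test function
$$\varphi=(1-|\xi_1-1|)\ \overline{g_{\kappa\vartheta}}\ e^{-2\pi\mathrm i\vartheta\kappa_1\xi_1}.$$
The integer translates of the tent function sum to one, so the pairing equals $E_{\kappa\vartheta}$. Also, $\|\varphi'\|_{L^2}^2\lesssim(1+N/D)^2E_{\kappa\vartheta}$. Each squared norm in (31) is thus $\gtrsim(T/m)^2E_{\kappa\vartheta}$.

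Since $l<\kappa_1<N$, every $l$ lies within $N/D$ of some $\vartheta\kappa_1$. Hence (31) is $\gtrsim N^{2n-1}(T/m)^2\sum|c_{\kappa l}|^2$, and the ratio is
$$\gtrsim(T/m)^2N^{-2\nu-1}\asymp(T/m)^2m^{-\frac{2\nu+1}{2n}}.\qquad∎$$

## References

[1] T. Beckers, D. Kulić and S. Hirche. Stable Gaussian process based tracking control of Euler-Lagrange systems. *Automatica*, 103, 2019.

[2] M. K. Helwa, A. Heins and A. P. Schoellig. Provably robust learning-based approach for high-accuracy tracking control of Lagrangian systems. arXiv:1804.01031.

[3] G. Evangelisti, C. Della Santina and S. Hirche. Exponentially stable projector-based control of Lagrangian systems with Gaussian processes. arXiv:2406.03224.

[4] J. Umlauft and S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Trans. Automatic Control*, 65, 2020.

[5] A. Lederer, J. Umlauft and S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415.

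[6] N. M. Boffi, S. Tu and J.-J. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. arXiv:2106.03589.

[7] N. M. Boffi, S. Tu and J.-J. Slotine. Regret bounds for adaptive nonlinear control. arXiv:2011.13101.

[8] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

[9] M. Raginsky. Divergence-based characterization of fundamental limitations of adaptive dynamical systems. arXiv:1010.2286.

[10] J.-J. Slotine and W. Li. On the adaptive control of robot manipulators. *Int. J. Robotics Research*, 6, 1987.

[11] N. Sadegh and R. Horowitz. Stability and robustness analysis of a class of adaptive controllers for robotic manipulators. *Int. J. Robotics Research*, 9, 1990.

[12] V. Santibáñez and R. Kelly. PD control with feedforward compensation for robot manipulators: analysis and experimentation. *Robotica*, 19, 2001.

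[13] R. R. Costa. Lyapunov design of least-squares model-reference adaptive control. *IFAC World Congress*, 2020.

[14] L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automatic Control*, 22, 1977.

[15] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

[16] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

[17] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Information Theory*, 58, 2012.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

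[19] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automatic Control*, 52, 2007.

[20] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
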